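\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\beg}{\mathrm{beg}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\rev}{\mathrm{rev}}

\title{\Large\textbf{Note on the Competitive Ratio of Deletion Policies for Bounded LZ77 Dictionaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded LZ77 compressor stores some letters of the past text and copies its phrases from them. When these letters form a sliding window, the greedy parsing has the fewest phrases. We ask how well the letters themselves can be chosen. An online policy that stores $H$ letters verbatim is compared, by number of phrases, with the best offline way of storing $h$ letters.

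Over unrestricted alphabets, the sliding window has competitive ratio $\Theta(1+h^2/H)$ for $H\ge h$. The best possible ratio is $\Theta(1+(h\log h)/H)$, for every fixed $\varepsilon>0$ and all $H\ge(1+\varepsilon)h$. It is attained by a deterministic policy with greedy parsing. For $H$ between $h$ and a constant times $h\log h$, the lower bound holds on binary texts, even for randomized policies that look $H$ letters ahead. Thus, in contrast with paging, a constant factor of extra memory does not give a constant ratio. A logarithmic factor is necessary and sufficient.
\end{abstract}

\section*{Introduction}

The LZ77 method \cite{lz77} cuts a text into phrases and replaces each phrase with a pointer to an earlier occurrence. When memory is bounded, a compressor of this kind has two decisions to make: where to cut, and which part of the past to forget. The usual answers are to take the longest match and to forget the oldest letter. The first answer is optimal once the second is accepted. This note is about the second. We begin with the earlier work on both.

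In 1982, Storer and Szymanski \cite{ss} proved that the greedy parsing minimizes the number of phrases when nothing is forgotten. Cohn and Khazan \cite{ck} proved the same in 1996 for static suffix-closed dictionaries.

In 1985, Sleator and Tarjan \cite{st} compared an online cache of $H$ pages with an offline cache of $h$ pages. Evicting the least recently used page has competitive ratio $H/(H-h+1)$, so doubling the memory gives a constant ratio. In 1997--98, Cao and Irani \cite{ci} and Young \cite{young} considered files with sizes and costs, and Young obtained the same ratio for them. In these models, distinct items share no storage.

In 1998, De Agostino and Silvestri \cite{ds} studied the parallel complexity of LZ78 with least-recently-used deletion. Ziv \cite{ziv} later compared this scheme with finite-state compressors. In 2006, Gagie \cite{gagie} bounded the memory that a one-pass compressor needs in order to compete with empirical entropy. None of these benchmarks is an optimal sequence of deletions.

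In 2012, Crochemore, Langiu and Mignosi \cite{clm} pointed out that greedy optimality depends on how the dictionaries at different times are related. They call a dynamic dictionary suffix-closed if a phrase available at time $i$, deprived of its first $k$ letters, is available at times $i$ and $i+k$. They proved that the sliding window has this property and that it makes the greedy parsing optimal. Their theorem takes the deletions as given, and our question is what happens when these are optimized too.

In 2024, Whittington \cite{whit} analysed Lempel--Ziv parsing as an online algorithm for string attractors. In 2026, Wu \cite{wu} studied sliding windows whose width depends on the match length. Also in 2026, Shibata and Fujie \cite{sf} showed that deleting a prefix of a text of length $n$ can multiply its number of LZ77 phrases by $\Omega(\log n)$. There the deleted part is prescribed, whereas a deletion policy may keep whatever it finds valuable.

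\medskip

Our goal is the analogue of the Sleator--Tarjan theorem for LZ77. As in \cite{clm}, all phrases have the same cost and are factors of text that is stored verbatim. Section~\ref{sec:buffers} defines the model and determines the ratio of the sliding window. Section~\ref{sec:upper} gives a policy with ratio $3+64(h/\Delta)\log\Delta$, where $\Delta=H-h\ge8$. Section~\ref{sec:lower} shows that, over unrestricted alphabets and for $H\ge(1+\varepsilon)h$, this is optimal up to a factor depending only on $\varepsilon$. The policy applies the eviction rule of \cite{ci,young} to overlapping factors of the text. The lower bound uses the bit-reversal blocks of \cite{sf} as a component.

\section{Buffer-Based Dynamic Dictionaries}\label{sec:buffers}

Let $T$ be a text with positions $0,\dots,n-1$, and let $T[a,b)$ be its factor on the positions $a,\dots,b-1$. The alphabet is unrestricted unless we say otherwise. Logarithms are in base two.

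\begin{definition}
A \emph{buffer of size $h$} is a sequence of sets $S_0=\emptyset,S_1,\dots,S_n$ with $|S_i|\le h$ and $S_{i+1}\subseteq S_i\cup\{i\}$. Its dictionary $D_i(S)$ at time $i$ consists of all single letters and all words $T[a,b)$ with $[a,b)\subseteq S_i$. An \emph{$S$-parsing} is a sequence $0=p_0<\dots<p_z=n$ such that each phrase $T[p_k,p_{k+1})$ is in $D_{p_k}(S)$. We write $\opt_h(T)$ for the least $z$ over all buffers $S$ of size $h$ and all $S$-parsings.
\end{definition}

The sliding window is the buffer of the last $h$ positions. In any buffer, a deleted position never returns:
\begin{equation}\label{eq:mono}
x\in S_j\ \text{ and }\ x<i\le j\quad\Longrightarrow\quad x\in S_i.
\end{equation}
Phrases have length at most $h$, so $n\le h\cdot\opt_h(T)$.

\begin{definition}
An \emph{online policy of size $H$} assigns to each text a buffer of size $H$ whose $i$-th set depends only on $T[0,i)$, and possibly on random bits. Its cost on $T$ is the least number of phrases in a parsing for that buffer. Its \emph{ratio against size $h$} is the infimum of the $\rho$ such that its expected cost is at most $\rho\cdot\opt_h(T)+\beta$ for all $T$, with $\beta$ independent of $T$.
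\end{definition}

Every policy has ratio at least $1$, as texts of distinct letters show, and at most $h$.

Until the end of Section~\ref{sec:upper}, fix $T$, a buffer $S$ of size $h$ and an $S$-parsing with $z=\opt_h(T)$ phrases. Its phrases of length one are \emph{literals} and the others are \emph{copies}. Let $\beg(t)$ be the first position of the phrase containing $t$. Fix a source interval for each copy. A position $t$ of a copy then comes from a position $\src(t)\in S_{\beg(t)}$.

We first describe which words a buffer needs in order to imitate $S$. Let $\langle k\rangle$ be the largest power of two not exceeding $k$.

\begin{definition}
A \emph{clock} is a sequence of reals $0=\tau_0\le\dots\le\tau_n$. Given a clock and an integer $L\ge1$, a nonempty interval $[a,b)\subseteq[0,i)$ is \emph{fresh at time $i$} if
\[
b-a\le L\qquad\text{and}\qquad\langle b-a\rangle\,(\tau_i-\tau_b)<1.
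\]
\end{definition}

\begin{lemma}\label{lem:parse}
Fix a clock and $L$. Let $P$ be a buffer such that $T[a,b)\in D_i(P)$ whenever $[a,b)$ is fresh at time $i$. Then there is a $P$-parsing with at most $3z+4h\tau_n+2n/L$ phrases, each of length at most $L$.
\end{lemma}

\begin{proof}
For a position $t$ of a copy, let $\prev(t)$ be the largest $t'<t$ with $\src(t')=\src(t)$, or $\src(t)$ itself if there is no such $t'$. Then $T[\prev(t)]=T[t]$ and $\prev(t)<\beg(t)$. Put $g(t)=\tau_t-\tau_{\prev(t)}$.

The values $g(t)$ with $\src(t)=x$ add up to $\tau_u-\tau_x$, where $u$ is the last such $t$. So $x$ contributes the increment $\tau_i-\tau_{i-1}$ exactly when $x<i\le u$. If $\beg(u)\ge i$, then $x\in S_i$ by \eqref{eq:mono}. Otherwise $i$ and $u$ lie in the same phrase and $x\in S_{\beg(i)}$. Each increment is therefore counted at most $2h$ times, and
\begin{equation}\label{eq:area}
\sum_t g(t)\le2h\tau_n.
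\end{equation}

Cut each copy between $t$ and $t+1$ whenever $\prev(t+1)\ne\prev(t)+1$. Consider such a cut, with $x=\src(t)$. Some earlier copy has a source meeting $\{x,x+1\}$, and the source of the latest such copy contains exactly one of the two positions, since otherwise there would be no cut. Charge the cut to the end of that source which separates $x$ from $x+1$. This end is never charged again, because the current copy is more recent and also uses $x$ and $x+1$. Hence there are at most $2z$ cuts, and $T$ falls into at most $3z$ pieces, literals included.

Give each position $u$ of a copy the weight $g(u)+1/L$. Let $[t,t')$ be an interval of weight less than $1$ inside one piece. It is shorter than $L$, and $\prev$ maps it onto an interval $[a,b)$ with $b\le t$ that spells the same word. For every $u\in[t,t')$ we have $\tau_t-\tau_b\le g(u)$. Summing over $u$ gives $(b-a)(\tau_t-\tau_b)<1$. Thus $[a,b)$ is fresh at time $t$, and $T[t,t')\in D_t(P)$.

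From a piece of weight $\omega$, repeatedly remove the shortest prefix of weight at least $1$. Parse this prefix as a possibly empty phrase of weight less than $1$, followed by one letter. There are at most $\omega$ removals, and the remainder has weight less than $1$. The piece therefore takes at most $2\omega+1$ phrases. The claim follows from \eqref{eq:area}.
\end{proof}

\begin{proposition}\label{pro:window}
For $H\ge h\ge2$, the sliding window of size $H$ has ratio $\Theta(1+h^2/H)$ against size $h$.
\end{proposition}

\begin{proof}
Take $\tau_i=2i/H$ and $L=\lceil H/2\rceil$. A fresh interval has $i-b<H/2$, hence $i-a\le H$, so it lies in the window. Since $n\le hz$, Lemma~\ref{lem:parse} gives the ratio $3+12h^2/H$.

Conversely, let $k=\lfloor h/2\rfloor$, let $X$ consist of $k$ distinct letters, and let $\#$ be another letter. In a power of $X\#^H$, each letter of $X$ recurs only at distances greater than $H$. The window thus needs at least $k$ phrases per period. A buffer that keeps the first $X\#^k$ needs at most $1+\lceil H/k\rceil\le2H/k$ phrases for each later period. So the ratio is at least $\max\{1,k^2/(2H)\}$.
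\end{proof}

\section{Greedy Parsing Competitiveness}\label{sec:upper}

The clock of the sliding window runs even when the text brings nothing new. We now let the clock run only when the buffer is full, and we keep only the last occurrence of each word.

Assume $\Delta=H-h\ge8$. Let $L$ be the power of two with $\Delta/16<L\le\Delta/8$, and put $K=H-L$. An interval $[a,b)\subseteq[0,i)$ is \emph{last at time $i$} if no occurrence of $T[a,b)$ in $T[0,i)$ starts after $a$.

\begin{definition}\label{def:policy}
Set $\tau_0=0$ and $P_0=\emptyset$. For $i\ge1$ and $\tau\ge\tau_{i-1}$, let $P_i(\tau)$ be the union of the intervals that are last at time $i$ and would be fresh at time $i$ if $\tau_i$ were equal to $\tau$. Let $\tau_i$ be the least $\tau\ge\tau_{i-1}$ with $|P_i(\tau)|\le K$, and put $P_i=P_i(\tau_i)$.
\end{definition}

The least value exists, because $|P_i(\tau)|$ is a non-increasing, right-continuous step function which is at most $L\le K$ for $\tau\ge\tau_{i-1}+1$.

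The sequence $P$ is a buffer. Indeed, let $[a,b)$ be fresh and last at time $i+1$. If $b\le i$, it was fresh and last at time $i$. If $b=i+1$, then $[a,i)$ is empty or was fresh and last at time $i$. Moreover, the last occurrence of the word of a fresh interval is fresh, so $P$ satisfies the hypothesis of Lemma~\ref{lem:parse}.

For the same reasons, $P_{i+1}$ can be found by comparing intervals inside $P_i\cup\{i\}$, and the rule never consults a deleted letter. With each stored letter it needs only the position $x$ and the value $\tau_{x+1}$, which is a multiple of $1/L$.

The main step is to show that this clock is slow. We use the familiar fact that new factors of length $\ell$ arise only within distance $\ell$ of a phrase boundary (see, e.g., \cite{rrrs}).

\begin{lemma}\label{lem:clock}
The clock of Definition~\ref{def:policy} satisfies $(\Delta-4L)\,\tau_n\le8z(1+\log L)$.
\end{lemma}

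\begin{proof}
Let $J=\{1,2,4,\dots,L\}$. For $\ell\in J$, let $C_\ell(x)=T[x-\ell+1,x+\ell)$, padded with blanks outside the text. Define a forest $F_\ell$ on the positions by making $\src(t)$ the parent of $t$ whenever $[t-\ell+1,t+\ell)$ lies inside one copy. The word $C_\ell$ is constant on each tree. Each phrase contains at most $2\ell$ roots, so $F_\ell$ has at most $2\ell z$ trees.

Fix $\tau\in[0,\tau_n)$ and the $i$ with $\tau_{i-1}\le\tau<\tau_i$. Then $|P_i(\tau)|>K$. For $\ell\in J$, let $f_\ell$ be the least $y\in[0,i)$ with $\ell(\tau-\tau_y)<2$, or $i$ if there is none. Call a position of $P_i(\tau)$ \emph{regular} if it lies outside
\[
[i-L,i)\ \cup\ \bigcup_{\ell\in J}[f_\ell-\ell,f_\ell).
\]
More than $K-3L$ positions are regular.

Let $x$ be regular, and let $[a,b)\ni x$ be one of the intervals that form $P_i(\tau)$. Since $x<i-L$, we have $b<i$. Let $\ell$ be the least element of $J$ with $\ell\ge b-a$. As $\ell\le2\langle b-a\rangle$, freshness gives $b\ge f_\ell$. Hence $x\ge f_\ell-\ell$, and by regularity $x\ge f_\ell$. We may therefore define $r(x)$ as the largest $\ell\in J$ with $x\ge f_\ell$. The function $r$ is non-decreasing, $r(x)\ge b-a$, and
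\begin{equation}\label{eq:young}
\tau_x\le\tau<\tau_x+2/r(x).
\end{equation}

Let $\Gamma(x)$ be the tree of $F_{r(x)}$ that contains $x$. We claim that these trees are pairwise disjoint as sets of positions, even when they come from different forests. Suppose that $x<y$ are regular and $p\in\Gamma(x)\cap\Gamma(y)$. Since $r(x)\le r(y)$, we get
\[
C_{r(x)}(x)=C_{r(x)}(p)=C_{r(x)}(y).
\]
The first of these words covers $[a,b)$. So $T[a,b)$ occurs again $y-x$ positions later, and this occurrence ends at $b+y-x\le y+L\le i$. This contradicts the fact that $[a,b)$ is last, and proves the claim.

Put $s=\beg(i-1)$, and call a regular $x$ \emph{lost} if $\Gamma(x)\cap S_s=\emptyset$. By the claim, at most $h$ regular positions are not lost. Thus, for every $\tau\in[0,\tau_n)$, more than $K-3L-h=\Delta-4L$ positions are lost.

Let $x$ be lost, with $\ell=r(x)$ and $\Gamma=\Gamma(x)$. If $\src(t)<s\le t$, then $\beg(t)\ge s$, and $\src(t)\in S_s$ by \eqref{eq:mono}. So no edge of $\Gamma$ joins $[0,s)$ to $[s,n)$. There are two cases.
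\begin{itemize}
\item If $x<s$, then $y=\max\Gamma$ satisfies $x\le y<s$. By \eqref{eq:young}, $\tau\in[\tau_y,\tau_y+2/\ell)$.
\item If $x\ge s$, then $x$ lies in the phrase starting at $s$, and a parent of $x$ would precede $s$. So $x$ is the root of $\Gamma$, and $\tau\in[\tau_x,\tau_x+2/\ell)$.
\end{itemize}
A given tree of $F_\ell$ therefore accounts for a lost position only when $\tau$ lies in one of two fixed intervals of length $2/\ell$. It accounts for at most one at each $\tau$. Integrating the number of lost positions over $\tau$ gives
\[
(\Delta-4L)\,\tau_n\le\sum_{\ell\in J}2\ell z\cdot\frac4\ell=8z(1+\log L).\qedhere
\]
\end{proof}

A buffer can delete the middle of a stored word, so its dictionary need not be suffix-closed in the sense of \cite{clm}. Postponing all deletions by $L$ steps restores as much of this property as the argument of \cite{ck,clm} needs.

\begin{theorem}\label{the:upper}
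If $\Delta=H-h\ge8$, there is a deterministic online policy of size $H$ whose greedy parsing of any text $T$ has at most
\[
\Bigl(3+\frac{64\,h\log\Delta}{\Delta}\Bigr)\opt_h(T)
\]
phrases.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:clock} gives $\tau_n\le16z(\log\Delta-2)/\Delta$. Also $2n/L\le32hz/\Delta$. By Lemma~\ref{lem:parse}, there is a $P$-parsing $p_0<p_1<\cdots$ within the stated bound whose phrases have length at most $L$.

Let $B_i=P_j\cup[j,i)$, where $j=\max\{0,i-L\}$. This defines an online policy of size $K+L=H$, and $P_p\subseteq B_i$ whenever $p\le i\le p+L$.

Let $p'_0,p'_1,\dots$ be the boundaries of the greedy $B$-parsing, continued by $n$ after its end. We show by induction that $p'_k\ge p_k$, which is clear for $k=0$. If $p'_k\ge p_{k+1}$, the step is immediate. Otherwise $p_k\le p'_k<p_{k+1}\le p_k+L$. Then $T[p'_k,p_{k+1})$ is a suffix of a word of $D_{p_k}(P)$, so it belongs to $D_{p'_k}(B)$. The greedy phrase is at least as long, and $p'_{k+1}\ge p_{k+1}$.
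\end{proof}

\section{Deletion Policy Optimality}\label{sec:lower}

The logarithm in Theorem~\ref{the:upper} comes from adding one term for each scale $\ell$. We now build texts on which no policy can avoid it. Documents are edited in small steps, and old versions are later requested at many scales, each scale with its own delay. A policy does not know which documents will be requested, and it has no room to prepare for all of them.

\begin{theorem}\label{the:lower}
Let $c=2^{-15}$ and $h\le H\le c\,h\log h$. Every online policy of size $H$ has ratio at least $c\,(h\log h)/H$ against size $h$. This holds on binary texts, for randomized policies, and even if the buffer at time $i$ may depend on $T[0,i+H)$.
\end{theorem}

The hypothesis forces $\log h\ge2^{15}$; we have not tried to optimize constants. Put
\[
N=\Bigl\lfloor\frac{\log h}{7}\Bigr\rfloor,\qquad Q=2^N,\qquad m=Q^2,
\]
\[
\lambda=\Bigl\lfloor\frac{h}{7NQm}\Bigr\rfloor,\qquad M=NQm\lambda,\qquad q=\Bigl\lceil\frac{8H}{M}\Bigr\rceil.
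\]
Since $h\ge Q^7$ and $Q\ge35N^2$, we have
\begin{equation}\label{eq:par}
\lambda>4NQm,\qquad\frac h{14}\le M\le\frac h7,\qquad q\le\frac{113H}{h}\le\frac{\log h}{8}\le N.
\end{equation}

Take $Q+1$ disjoint groups $G_0,\dots,G_Q$ of $q$ \emph{documents} each, with group indices read modulo $Q+1$. There are at most $4NQm$ triples $(d,j,b)$ made of a document $d$, an index $0\le j<m$ and a bit $b$. Give each triple its own \emph{codeword} $1^e0^{\lambda-e}$ with $1\le e<\lambda$.

Let $\rev(j)$ be the number obtained by reversing the $2N$ binary digits of $j$. For $0\le v\le m$, the \emph{version} $V(d,v)$ is the concatenation, for $j=0,\dots,m-1$, of the codewords of $(d,j,b_j)$, where $b_j=1$ exactly when $\rev(j)<v$. Consecutive versions differ in one codeword. These words are a binary variant of the blocks of \cite{sf}.

For each of the $N$ \emph{scales} $\ell\in\{1,2,4,\dots,Q/2\}$, let
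\[
U(d,\ell)=V(d,0)\,V(d,m/\ell)\cdots V\bigl(d,(\ell-1)m/\ell\bigr).
\]
A \emph{test} of $U(d,\ell)$ is an interval of length $(\ell+1)\lambda$ inside one of these $\ell$ versions. There are at least $\ell m\lambda/2$ tests, because $\ell+1\le m/2$.

\begin{lemma}\label{lem:test}
Let $w$ be the word of a test of $U(d,\ell)$. In any concatenation of versions, every occurrence of $w$ lies inside a version of $d$. In $U(d,\ell)$ it occurs only once.
\end{lemma}

\begin{proof}
The factor $01$ occurs exactly at the borders between codewords, and $w$ contains such a border. So every occurrence of $w$ is split into codewords in the same way. It contains $\ell$ consecutive complete codewords, which determine $d$ and the offset of $w$ within a version. This proves the first statement.

The condition $\rev(j)<km/\ell$ depends only on $j\bmod\ell$, and it holds for exactly $k$ residues. In $V(d,km/\ell)$, exactly $k$ of any $\ell$ consecutive codewords thus carry the bit $1$. Hence $w$ also determines $k$.
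\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
We define a random text $T$. It starts with a prologue listing $V(d,0)V(d,m)$ for every document $d$. Rounds $r=0,\dots,R-1$ follow, where $R>2Q$. Round $r$ has two parts.
\begin{enumerate}
\item The \emph{editing part} lists $V(d,0)V(d,1)\cdots V(d,m-1)$ for every $d\in G_r$.
\item For every scale $\ell$ with $Q/\ell\le r$, in increasing order, there is a \emph{request} $U(d,\ell)$. Its document $d$ is drawn uniformly from $G_{r-Q/\ell}$, independently of all other choices.
\end{enumerate}
The first position $u_r$ of round $r$ does not depend on the choices. Neither does the editing part, whose length is $qm^2\lambda\ge8HQ/N\ge H$.

\medskip\noindent\emph{The offline cost.}
Keep the prologue, which has at most $4M$ positions, and the last $m\lambda\le M$ positions. For a request of scale $\ell$ in round $r$, keep its $\ell$ versions from the editing part of round $r-Q/\ell$ until round $r$ ends. At any time this concerns at most $Q/\ell+1\le2Q/\ell$ requests of scale $\ell$, each of length $\ell m\lambda$. All scales together take at most $2M$ positions. The buffer thus has size at most $7M\le h$.

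In an editing part, $V(d,0)$ is copied from the prologue. Each later version takes at most three phrases: two from the preceding version and one codeword from the prologue. The requests of a round take fewer than $Q\le qm$ phrases, one per version. Parsing the prologue into letters, we get for every outcome
\begin{equation}\label{eq:off}
\opt_h(T)\le h+4qmR.
\end{equation}

\medskip\noindent\emph{The online cost of one request.}
Fix the random bits of the policy. Let $B$ be its buffer, and take an optimal $B$-parsing. Let $Y(s,r)$ be the number of positions of $B_{u_r}$ that lie in versions of documents of $G_s$.

Fix $0\le s<R-Q$. In rounds $s+1,\dots,s+Q$, the documents of $G_s$ appear only in $N$ requests, one in each of the rounds $s+2,s+4,s+8,\dots,s+Q$. Consider the request $U(d,\ell)$ among these, made in round $r=s+t$ with $t=Q/\ell$. Let $y$ be the number of positions of $B_{u_r}$ in versions of $d$.

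Suppose that a test of this request lies inside one phrase, starting at $p$. The phrase has length at most $H$ and the request starts at or after $u_r+H$, so $p>u_r$. The word of the test has an earlier occurrence inside $B_p$. By Lemma~\ref{lem:test}, this occurrence lies in a version of $d$ before the request, hence before $u_r$. By \eqref{eq:mono} it lies in $B_{u_r}$. Different tests spell different words of equal length, so these occurrences start at different positions. Therefore at most $y$ tests lie inside a phrase.

Every other test has a phrase boundary strictly inside it, and a boundary serves at most $(\ell+1)\lambda\le2\ell\lambda$ tests. The request thus has at least $m/4-y/(2\ell\lambda)$ boundaries strictly inside it. The set $B_{u_r}$ is determined by $T[0,u_r+H)$, which is independent of $d$. Hence $\mathbb E\,y=\mathbb E\,Y(s,r)/q$.

For $s+t/2<r'\le r$, no document of $G_s$ appears in $[u_{r'},u_r)$, so $Y(s,r)\le Y(s,r')$ by \eqref{eq:mono}. Average over these $t/2$ values of $r'$ and use $t\ell=Q$. The expected number of boundaries inside the request is then at least
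\begin{equation}\label{eq:one}
\frac m4-\frac1{qQ\lambda}\sum_{s+t/2<r'\le s+t}\mathbb E\,Y(s,r').
\end{equation}

\medskip\noindent\emph{The total online cost.}
Sum \eqref{eq:one} over all scales and all $0\le s<R-Q$. For fixed $s$, the ranges of $r'$ are disjoint and lie in $(s,s+Q]$. For fixed $r'$, the groups $G_s$ with $r'-Q\le s<r'$ are distinct, so their values $Y(s,r')$ add up to at most $H$. The expected cost is therefore at least
\[
(R-Q)\frac{Nm}4-\frac{RH}{qQ\lambda}\ \ge\ (R-2Q)\frac{Nm}8,
\]
by the choice of $q$. The same bound holds after averaging over the random bits of the policy. Compare it with \eqref{eq:off} and let $R\to\infty$. By \eqref{eq:par}, the ratio is at least
\[
\frac{N}{32q}\ \ge\ \frac{h\log h}{8\cdot32\cdot113\,H}\ \ge\ \frac{c\,h\log h}{H}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\varepsilon>0$. For $H\ge(1+\varepsilon)h$ and unrestricted alphabets, the best ratio of an online policy of size $H$ against size $h$ is
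\[
\Theta\Bigl(1+\frac{h\log h}{H}\Bigr),
\]
for deterministic and for randomized policies. The constants depend only on $\varepsilon$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{the:lower} when $H\le c\,h\log h$, and the trivial bound $1$ otherwise. If $\Delta<8$, then $h<8/\varepsilon$ and the trivial upper bound $h$ suffices. Otherwise apply Theorem~\ref{the:upper}, with $\varepsilon H/(1+\varepsilon)\le\Delta\le H$. For $H\le h^2$ we have $\log\Delta\le2\log h$, and for $H>h^2$ the quantity $(h\log H)/H$ is bounded.
\end{proof}

Many implementations copy letter by letter, so that a phrase may overlap its source. In that variant, $T[p,p')$ is a copy with offset $\delta\ge1$ if $T[t]=T[t-\delta]$ and $t-\delta\in S_t$ for all $t\in[p,p')$. Corollary~\ref{cor:main} then holds for $H\ge(2+\varepsilon)h$, with the following changes to the proofs.

For the upper bound, run the policy of size $H-h$ and also keep the last $h$ positions. Offline copies with $\delta\le h$ remain valid as they are. By \eqref{eq:mono}, every offline copy has $\min\{\delta,p'-p\}$ source positions in $S_p$. So those with $\delta>h$ are ordinary copies, of total length at most $hz$, and we apply the proof of Lemma~\ref{lem:parse} to them alone. The resulting phrases are valid because $P_p\subseteq B_t$ for $p\le t\le p+L$. In Lemma~\ref{lem:clock}, put $\src(t)=t-\delta$ and take $s=i$; only the first of the two cases then occurs. Every suffix of a valid phrase is now valid, so the greedy parsing is optimal.

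For the lower bound, the offline parsing above is still valid. Each position of the source of a test belongs to some $B_t$ with $t>u_r$, hence to $B_{u_r}$, and the count is unchanged.

\medskip

In the model of Section~\ref{sec:buffers}, a constant ratio thus requires $\Theta(h^2)$ letters with a sliding window and $\Theta(h\log h)$ letters with the best policy. Our bounds do not match when $H-h=o(h)$, and we leave the case $H=h$ open. The lower bound concerns letters stored verbatim and says nothing about a history that is itself kept in compressed form.

\end{document}
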